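# DENSITY ESTIMATION IN THE $L^\infty$ NORM FOR MOVING AVERAGES: OPTIMAL RATES AND THE ARITHMETIC OF THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

We study minimax $L^\infty$ estimation of the stationary density of an invertible finite moving average in $R^d$ with at least two nonzero coefficients, all known and nonsingular. The stationary density has smoothness $p$, and the centered innovation density is subject only to a stretched exponential tail bound. For $p>3d/2$, the rate $n^{-1/2}$ is attainable if and only if every nonzero coefficient is repeated up to sign. Otherwise a power of $n$ is lost, however large $p$ is. For $d=1$ and every $p>0$, the slowest minimax rate is $n^{-2p/(4p+1)+o(1)}$. It occurs if and only if there are at most three nonzero coefficients or one of them is an irrational multiple of each of the others. With four or more nonzero coefficients, the minimax exponent is discontinuous on a dense set and takes infinitely many values.

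**1. Introduction.** This paper concerns the best uniform rate at which the stationary density of a given moving average can be estimated. For iid observations with a density of smoothness $p$ on $R^d$, the optimal rate is $(\log n/n)^{p/(2p+d)}$ [Khas'minskii (1978), Stone (1983)]. Yu (1993) studied this rate for $\beta$-mixing sequences, and Example 2 of her Section 3 states it for vector ARMA processes. Her lower bound comes from the iid sequences contained in the mixing classes. It therefore leaves open how far the rate can be improved for a particular ARMA equation.

Much faster rates are known under a different hypothesis. Frees (1994) showed that densities of functions of several independent observations can be estimated at the rate $n^{-1/2}$; see also Giné and Mason (2007). Saavedra and Cao (1999) and Schick and Wefelmeyer (2004) obtained this rate for moving averages. The closest result to ours is that of Schick and Wefelmeyer (2007), who obtained it in the $L^\infty$ norm for invertible linear processes other than white noise. They assume, among other things, that the *innovation* density has a bounded derivative. Truquet (2016) isolated a square integrability condition behind such results, and Schick and Wefelmeyer (2009) found slower rates for sums of powers, where a condition of this kind fails.

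We keep Yu's hypothesis, in which only the *stationary* density is smooth. The answer then depends on arithmetic. Consider

$$Y_t=\varepsilon_t+\varepsilon_{t-1}+b\,\varepsilon_{t-2}-\tfrac14\varepsilon_{t-3},\qquad 0<b<\tfrac23, \tag{1.1}$$

with $p=2$, so that the iid exponent is $2/5$. Under the tail bound of Section 2, the minimax rate is $n^{-1/2}$ if $b=1/4$ and $n^{-4/9+o(1)}$ if $b$ is irrational. For every other rational $b$, the exponent lies strictly between $4/9$ and $1/2$.

The lower bounds use rapidly oscillating innovation densities. The oscillations cancel exactly in the law of $Y_t$, but they reappear when one term of the moving average is deleted. We build them from three classical devices: Riesz products, random dilations and sets with alternating digits [for the last, cf. Ruzsa (1993)]. The upper bound in the intermediate case uses the Balog–Szemerédi–Gowers theorem, in the manner of the flattening argument of Bourgain and Gamburd (2008).

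Section 2 sets up the model. Section 3 determines when the root-$n$ rate is attainable (Theorem 3.4). Section 4 determines, for $d=1$, when the slowest rate occurs (Theorem 4.4), and treats unknown coefficients for $p\ge2$ (Theorem 4.5). Two proofs are placed in the Appendix.

We do not treat autoregressive terms or singular coefficients, and we do not find the value of the exponent in the intermediate case. Positive constants $c$ and $C$ may vary between appearances. They may depend on the coefficients and on the class, but not on $n$ or on the innovation density.

**2. Preliminaries.** We observe $Y_1,\dots,Y_n$, where

$$Y_t=\sum_{k\in J}A_k\varepsilon_{t-k},\qquad 0\in J\subset\{0,\dots,q\},\qquad r:=|J|-1\ge1 .$$

Here $A_0=I$, the $d\times d$ matrices $A_k$, $k\in J$, are nonsingular, and $\det\sum A_kz^k\ne0$ for $|z|\le1$. We call $(A_k)_{k\in J}$ the *filter*. The $\varepsilon_t$ are iid with density $g$, and $f=f_g$ is the density of $Y=\sum_{k\in J}A_k\varepsilon_k$. Put $Y^{(j)}=Y-A_j\varepsilon_j$, and let $f^{(j)}$ be its density.

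Write $p=s_0+\alpha_0$, with $s_0\ge 0$ an integer and $0<\alpha_0\le1$. Let $\|f\|_{(p)}$ be the largest of the sup norms of the derivatives of orders $0,\dots,s_0$ and the $\alpha_0$-Hölder constants of those of order $s_0$. Define

$$\mathscr G=\Big\{g:\ \int xg(x)\,dx=0,\ \int e^{\sqrt{|x|}}g(x)\,dx\le B,\ \|f_g\|_{(p)}\le B\Big\},$$

$$R_n=\inf_{\tilde f}\ \sup_{g\in\mathscr G}E\|\tilde f-f_g\|_\infty .$$

We always assume $B\ge B_0(d,p)$, a constant large enough for the constructions of Section 3. Estimators may use the filter unless we say otherwise.

By invertibility, $\varepsilon_t=\sum_{k\ge0}\Pi_kY_{t-k}$ with geometrically decreasing $\Pi_k$. Thus the innovations with $n/2<t\le n$ can be computed with expected error $O(e^{-cn})$. The estimators in Theorem 3.4 and Lemma 4.1 are Lipschitz functions of these innovations, with constants polynomial in $n$. In those proofs we may therefore regard the innovations as observed.

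Hats denote Fourier transforms: $\hat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$.

LEMMA 2.1. *Uniformly over $\mathscr G$:*

(i) $f(y)\le Ce^{-c\sqrt{|y|}}$;

(ii) *for each $0<\sigma<p$ and all $T\ge1$, $\int_{T\le|\omega|\le2T}|\hat f|^2\le CT^{-2\sigma}$.*

PROOF. (i) Let $\alpha=\min(p,1)$. We have $f\ge f(y)/2$ on a ball about $y$ of radius $cf(y)^{1/\alpha}\le1$. Hence
$$f(y)^{1+d/\alpha}\le CP(|Y|\ge|y|-1)\le Ce^{-c\sqrt{|y|}}.$$

(ii) Take the difference of $f$ of order $s_0+1$, with step $1/(4T)$ along a coordinate axis. It is bounded both by $CT^{-p}$ and by $Ce^{-c\sqrt{|y|}}$. A geometric mean of these bounds shows that its $L^2$ norm is at most $CT^{-\sigma}$. At each $\omega$ in the shell, the Fourier multiplier of one of these $d$ differences has modulus at least $c$. Apply Plancherel's identity. □

Let $Q(X,h)=\sup_yP(|X-y|\le h)$. For independent $X$ and $X'$,

$$Q(X+X',h)\le Q(X,h),\qquad Q(X,h)Q(X',h)\le Q(X+X',2h). \tag{2.1}$$

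By a covering argument, the numbers $Q(A_k\varepsilon_0,h)$, $k\in J$, agree up to constant factors.

LEMMA 2.2. *Uniformly over $\mathscr G$, $Q(Y^{(j)},h)\le Ch^{d/2}$ for all $j\in J$.*

PROOF. Since $r\ge1$, the first inequality in (2.1) gives $Q(Y^{(j)},h)\le CQ(A_j\varepsilon_j,h)$. The second then gives $Q(Y^{(j)},h)^2\le CQ(Y,2h)\le Ch^d$. □

LEMMA 2.3. *Let $H$ be a square integrable function of independent variables $\xi_0,\dots,\xi_m$. Take independent samples of size $N$, one from the law of each $\xi_j$, and let $U$ be the average of $H$ over all $N^{m+1}$ combinations. Then*

$$\operatorname{Var}U\le N^{-1}\sum_jE|E(H\mid\xi_j)|^2+N^{-2}E|H|^2 .$$

PROOF. If $H=\sum_IH_I$ is Hoeffding's orthogonal decomposition, then $\operatorname{Var}U=\sum_{I\ne\emptyset}N^{-|I|}E|H_I|^2$. Separate the terms with $|I|=1$. □

**3. The root-$n$ rate in the $L^\infty$ norm: attainability and lower bounds.** We first reduce the lower bounds to the construction of certain trigonometric polynomials. Following Ingham (1934), define the probability density

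$$\varphi(x)=c_d\prod_{l=1}^d\prod_{k\ge1}\operatorname{sinc}^2\Big(\frac{x_l}{\sqrt d\,k^{3/2}}\Big),\qquad \operatorname{sinc}u=\frac{\sin u}{u}.$$

It is even and is positive on $[-3,3]^d$. The bound $|\operatorname{sinc}u|\le\min(1,1/|u|)$ gives $\varphi(x)\le C\exp(-c|x|^{2/3})$. The transform $\hat\varphi$ is nonnegative, and it is supported in the unit ball because $\sum k^{-3/2}<\pi$.

We shall use Bernstein's inequality: if $\hat F$ is supported in $|\omega|\le T$, then $\|\nabla F\|_\infty\le2\pi T\|F\|_\infty$.

*Nonresonance condition.* Let $w(x)=\sum_{\eta\in S}w_\eta e^{2\pi i\eta\cdot x}$, with $S\subset R^d$ finite, be even and nonnegative with $w_0=1$. We call $w$ nonresonant if, for $\omega\in R^d$ and $\eta_k\in S$,

$$|A_k^\top\omega-\eta_k|\le1\ \text{ for all }k\in J\quad\text{implies}\quad\eta_k=0\ \text{ for all }k\in J. \tag{3.1}$$

We put $w_\eta=0$ for $\eta\notin S$.

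LEMMA 3.1. *If $w$ is nonresonant, then $g_0=\varphi w$ is an even probability density with $f_{g_0}=f_\varphi$. Both $\int e^{\sqrt{|x|}}g_0$ and $\|f_{g_0}\|_{(p)}$ are bounded in terms of $d$ and $p$ alone.*

PROOF. Taking $\omega=0$ in (3.1) shows that the nonzero points of $S$ lie outside the unit ball. Hence $\int\varphi(x-z)w(x)\,dx=1$ for every $z$. So $g_0$ is a density, and the integral of $w$ over any unit cube is bounded in terms of $d$. This gives the moment bound.

Next, $\hat g_0=\sum_\eta w_\eta\hat\varphi(\cdot-\eta)$. When $\prod_k\hat g_0(A_k^\top\omega)$ is expanded, (3.1) leaves only the term $\prod_k\hat\varphi(A_k^\top\omega)$. Thus $f_{g_0}=f_\varphi$. Finally, $\|f_\varphi\|_{(p)}\le\|\varphi\|_{(p)}$ because $A_0=I$. □

The oscillations of $w$ are thus invisible in $f$. To measure them in $f^{(j)}$, computed under $g_0$, put

$$\rho(x)=f^{(j)}(A_jx),\qquad V_j(w)=\int\rho^2g_0 .$$

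LEMMA 3.2. *Fix $j\in J$, $0<s\le d/2$ and $0<\theta<1$. Suppose that for each $h=\theta^m$, $m\ge1$, there is a nonresonant $w$ with frequencies in $|\eta|\le C/h$ and with $V_j(w)\ge ch^{-s}$. Then*

$$R_n\ge c\,n^{-1/2+s/(4p+2d-2s)}. \tag{3.2}$$

*The same bound holds for estimating $f(0)$ alone.*

PROOF. The transform of $f^{(j)}$ is supported in $|\omega|\le C/h$. By Bernstein's inequality, $f^{(j)}$ exceeds half its maximum on a ball of radius $ch$. Lemma 2.2 then gives $\|\rho\|_\infty\le Ch^{-d/2}$. Also $\rho$ is even, and $\int\rho g_0=f_\varphi(0)=:\mu$. Write $V=V_j(w)$ and, for a small constant $c_1$, set

$$g_1=g_0\,\frac{1+\tau\rho}{1+\tau\mu},\qquad \tau=c_1\min\{h^{p+d/2},(nV)^{-1/2}\}.$$

This is an even density with $|g_1-g_0|\le Cc_1h^pg_0$. Applying this to each of the $r+1$ innovations gives $|f_{g_1}-f_\varphi|\le Cc_1h^pf_\varphi$. The transform of $f_{g_1}-f_\varphi$ is supported in $|\omega|\le C/h$. Bernstein's inequality therefore yields $\|f_{g_1}-f_\varphi\|_{(p)}\le1$ for small $c_1$. Since also $g_1\le2g_0$, both densities belong to $\mathscr G$.

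In the convolution defining $f_{g_1}$, keep the factor $1+\tau\rho$ for the $j$th innovation and bound it below by 1 for the others. For small $h$, $V$ is large, and we obtain

$$f_{g_1}(0)\ge\frac{\mu+\tau V}{(1+\tau\mu)^{r+1}}\ge f_{g_0}(0)+\frac{\tau V}2 .$$

On the other hand, $\chi^2(g_1,g_0)\le\tau^2V\le c_1^2/n$. The data are a function of $n+q$ innovations, so their two laws are at total variation distance at most $1/2$. By Le Cam's two-point bound, the minimax risk at 0 is at least

$$c\tau V\ge c\min\{h^{p+d/2-s},\,n^{-1/2}h^{-s/2}\}.$$

Choose $h$ of order $n^{-1/(2p+d-s)}$. □

LEMMA 3.3. *If $w$ is nonresonant and all $w_\eta\ge0$, then*
$$V_j(w)\ge c\sum_\xi\prod_{k\ne j}\big(w_{A_k^\top\xi}\big)^2 .$$

PROOF. Put $b_\xi=\prod_{k\ne j}w_{A_k^\top\xi}$, and let $\psi$ be the density of $Y^{(j)}$ when $g=\varphi$. Expanding $\prod_{k\ne j}\hat g_0(A_k^\top\omega)$ and discarding nonnegative terms gives
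$$\widehat{f^{(j)}}\ge\sum_\xi b_\xi\hat\psi(\cdot-\xi)\ge0 .$$
Also $\hat g_0\ge\hat\varphi\ge0$. Since $V_j(w)=(\hat\rho*\hat\rho*\hat g_0)(0)$, it follows that

$$V_j(w)\ge\sum_{\xi,\xi'}b_\xi b_{\xi'}\int\varphi(x)\psi(A_jx)^2e^{2\pi i(\xi+\xi')\cdot A_jx}\,dx .$$

Every integral is nonnegative. Keep the terms with $\xi'=-\xi$. □

DEFINITION. A filter is *paired* if for every $j\in J$ there is $k\in J\setminus\{j\}$ with $A_k=\pm A_j$.

THEOREM 3.4. (i) *If the filter is paired and $p>3d/2$, then $cn^{-1/2}\le R_n\le Cn^{-1/2}$.*

(ii) *If the filter is not paired, there is an $s>0$, depending only on the filter, such that for every $p>0$*
$$R_n\ge c\,n^{-1/2+s/(4p+2d)} .$$
*This bound holds even for estimating $f(0)$.*

PROOF. (i) In the product $|\hat f(\omega)|=\prod_k|\hat g(A_k^\top\omega)|$, every factor is at most 1 and occurs at least twice. Hence $|\widehat{f^{(j)}}|^2\le|\hat f|$. Choose $\sigma\in(3d/2,p)$. By Lemma 2.1(ii) and Hölder's inequality, the integral of $|\hat f|^{1/2}$ over $T\le|\omega|\le2T$ is at most $CT^{3d/4-\sigma/2}$. That of $|\hat f|$ is at most $CT^{d/2-\sigma}$. Summing over dyadic shells gives

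$$\int|\widehat{f^{(j)}}|\le\int|\hat f|^{1/2}\le C,\qquad\int_{|\omega|>T}|\hat f|\le CT^{-d}. \tag{3.3}$$

Split the available innovations into $r+1$ samples of size $N\asymp n$. Let $U(\omega)$ be the average of Lemma 2.3 for $H=\exp(-2\pi i\,\omega\cdot\sum A_k\varepsilon_k)$. It has mean $\hat f(\omega)$ and variance at most $(r+1)|\hat f(\omega)|/N+N^{-2}$. Let $\tilde f$ be the inverse transform of $U(\omega)1\{|\omega|\le T\}$. By (3.3),
$$E\|\tilde f-f\|_\infty\le C(n^{-1/2}+T^d/n+T^{-d}).$$
Taking $T^d=\sqrt n$ gives the upper bound.

For the lower bound, use $g_\delta(x)=\{(1+\delta)\varphi(x)+(1-\delta)2^d\varphi(2x)\}/2$ at $\delta=0$ and $\delta=cn^{-1/2}$. The $\chi^2$ divergence is at most $\delta^2$. The density $f_{g_\delta}$ is a polynomial in $\delta$. Its linear term is nonzero because $E|Y|^2$ has nonzero derivative in $\delta$. Le Cam's bound applies.

(ii) Let $A_j\ne\pm A_k$ for all $k\ne j$. By avoiding finitely many proper subspaces, choose $z\ne0$ such that $(A_k\pm A_{k'})^\top A_l^\top z\ne0$ for all $l\in J$ whenever $A_k\pm A_{k'}\ne0$. For a large constant $\Lambda\ge3$, form the Riesz product

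$$w(x)=\prod_{i=1}^m\Big\{1+\frac1r\sum_{k\ne j}\cos(2\pi\Lambda^ix\cdot A_k^\top z)\Big\}.$$

Its frequencies have the form $\sum_i\Lambda^i\eta_i$, with digits $\eta_i$ in $S_0=\{0\}\cup\{\pm A_k^\top z:k\ne j\}$.

Suppose that the frequencies $\eta_k=\sum_i\Lambda^i\eta_{k,i}$ satisfy the premise of (3.1). Then
$$\Big|\sum_i\Lambda^i(\eta_{k,i}-A_k^\top\eta_{0,i})\Big|\le1+\|A_k\| .$$
The differences in parentheses range over a fixed finite set. For large $\Lambda$ they must all vanish, since otherwise the last nonzero one would dominate. Thus $A_k^\top\eta_{0,i}=\eta_{k,i}\in S_0$ for all $k$ and $i$.

If $\eta_{0,i}\ne0$, the choice of $z$ shows that the nonzero vectors $\pm A_k^\top\eta_{0,i}$, $k\in J$, form as many distinct pairs as the matrices $\pm A_k$ do. But $S_0$ contains fewer nonzero pairs, because $\pm A_j$ was omitted. Hence all digits vanish. This proves (3.1). With $\omega=0$, it also shows that the frequency 0 has only the trivial representation, so $w_0=1$.

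Now let $\xi=(\sum_i\sigma_i\Lambda^i)z$ with $\sigma_i\in\{0,\pm1\}$. These points are distinct, and $w_{A_k^\top\xi}\ge(2r)^{-\sum|\sigma_i|}$ for $k\ne j$. Lemma 3.3 gives
$$V_j(w)\ge c\{1+2(2r)^{-2r}\}^m .$$
Apply Lemma 3.2 with $h=\Lambda^{-m}$ and $s=\log\{1+2(2r)^{-2r}\}/\log\Lambda$. □

REMARK. Under $g_0$ the stationary density is the same analytic function $f_\varphi$ for every $n$. Each $g_0$ is itself smooth, but its derivatives grow with $n$. There is thus no conflict with root-$n$ limit theorems for a fixed smooth innovation density. Theorem 3.4(ii) shows that, for an unpaired filter, no Hölder bound on $f$ can make those theorems uniform.

**4. The scalar case: rates and commensurability.** From now on $d=1$, and we write $a_k$ for $A_k$. Call $a_j$ *isolated* if $a_j/a_k$ is irrational for every $k\in J\setminus\{j\}$. Our upper bounds rest on the following property.

*Spread condition of order $s$.* A filter satisfies this condition, where $0\le s\le1/2$, if
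$$Q(Y^{(j)},h)\le Ch^{1-s}\qquad\text{for all } j\in J,\ 0<h\le1,\ g\in\mathscr G .$$

By Lemma 2.2, every filter satisfies it with $s=1/2$. By (3.3), a paired filter satisfies it with $s=0$ when $p>3/2$.

Let $K$ be a twice continuously differentiable kernel supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,s_0$. Put $K_h=h^{-1}K(\cdot/h)$. Then $\|K_h*f-f\|_\infty\le Ch^p$.

LEMMA 4.1. *If the spread condition holds with $s\ge1/2-p$, then $R_n\le C(\log n/n)^{p/(2p+s)}$.*

PROOF. We use the familiar device of taking a median of independent estimates. Divide the innovations into $M=\lceil C_1\log n\rceil$ batches, each consisting of $r+1$ samples of size $N\asymp n/\log n$. Put $h=N^{-1/(2p+s)}$. In each batch form the average $U(y)$ of Lemma 2.3 for $H=K_h(y-\sum a_k\varepsilon_k)$.

We have $E|H|\le C$, $E(|H|\mid\varepsilon_j)\le Ch^{-s}$ and $EH^2\le C/h$. Therefore

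$$\operatorname{Var}U(y)\le C\{(Nh^s)^{-1}+(N^2h)^{-1}\}\le Ch^{2p}. \tag{4.1}$$

So $|U(y)-f(y)|\le Ch^p$ with probability at least $3/4$. By Hoeffding's inequality, the median over the batches has this accuracy except with probability $e^{-M/8}$.

Compute the median on a grid of mesh $n^{-1/\min(p,1)}$ in $[-n,n]$, and truncate it to $[0,B]$. Extend it as a step function vanishing outside $[-n,n]$. For large $C_1$, a union bound and Lemma 2.1(i) bound the risk by $C(h^p+n^{-1})$. □

LEMMA 4.2. *If $|J|\ge4$ and no coefficient is isolated, then the spread condition holds with some $s<1/2$.*

The proof is in the Appendix. For the opposite direction we need a quantitative form of isolation.

*Height condition of order $R$.* A filter satisfies this condition at $j$ if for every map $\pi:J\to J\setminus\{j\}$ there are $k,l\in J$ such that

$$\lambda_\pi=\frac{a_{\pi(k)}/a_k}{a_{\pi(l)}/a_l} \tag{4.2}$$

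is not a quotient of two integers of modulus less than $R$.

For fixed $R$ this is an open condition on the coefficients. It holds for every $R$ when $a_j$ is isolated. Indeed, suppose all the numbers $a_{\pi(k)}/a_k$ were rational multiples of one number $\tau$. Identify nonzero reals whose ratio is rational. Multiplication by $\tau$ would then inject the classes of $\{a_k:k\in J\}$ into those of $\{a_k:k\ne j\}$, and the latter are fewer by one.

LEMMA 4.3. (i) *If the height condition holds with an integer $R>2r+1$, then (3.2) holds with*
$$s=s_R=\frac{\log\{R/(2r+1)\}}{2\log(3R)} .$$

(ii) *If $|J|\le3$ and all coefficients are rational, then (3.2) holds with $s=1/2$.*

PROOF. Let $F_R(x)=\sum_{|u|<R}(1-|u|/R)e^{2\pi iux}$ be the Fejér kernel. It is nonnegative, and $F_R(x)\ge R/3$ for $|x|\le1/(2R)$.

(i) Fix one $\lambda_\pi$ for each $\pi$, and a large constant $D$. We claim that for $T=C_R(2R)^{2m}$ there are $t_1,\dots,t_m\in[0,T]$ such that

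$$\Big|\sum_i(u_i-\lambda_\pi v_i)t_i\Big|>D \tag{4.3}$$

for every $\pi$ and every nonzero integer vector $(u,v)\in(-R,R)^{2m}$. Each of these linear forms has a coefficient of modulus at least some $c_R>0$. For independent uniform $t_i$, a given inequality fails with probability at most $2D/(c_RT)$. A union bound proves the claim. Put

$$W(x)=\prod_{i=1}^mF_R(t_ix),\qquad w(x)=\frac1r\sum_{k\ne j}W(a_kx).$$

By (4.3) with $v=0$, the constant term of $W$ is 1 and its other frequencies exceed $D$ in modulus.

Suppose the premise of (3.1) holds. Write $\eta_k=a_{\pi(k)}\xi_k$, where $\xi_k$ is a frequency of $W$. Then $|\omega-(a_{\pi(k)}/a_k)\xi_k|\le1/|a_k|$ for all $k$. For the two indices in (4.2), this gives $|\xi_l-\lambda_\pi\xi_k|\le D$, so $\xi_k=\xi_l=0$ by (4.3). Consequently $|\omega|\le1/|a_k|$. All the $\xi$'s then have modulus at most $D$ and must vanish. Thus $w$ is nonresonant.

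Its frequencies are bounded by $CmRT\le C'_R/h$, where $h=(3R)^{-2m}$. By Lemma 3.3,

$$V_j(w)\ge c\Big\{\sum_{|u|<R}(1-|u|/R)^{2r}\Big\}^m\ge c\Big(\frac R{2r+1}\Big)^m=ch^{-s_R}.$$

Lemma 3.2 applies.

(ii) By invertibility, the last nonzero coefficient has modulus less than $a_0=1$. So there is a prime $\ell$ for which the $\ell$-adic valuations $v_\ell(a_k)$ are not all equal. Let $L$ be the largest power of 2 dividing all their differences. The valuations occupy exactly two classes modulo $2L$. Since $|J|\le3$, one class contains a single index $j$. Thus

$$v_\ell(a_k/a_j)\equiv L\pmod{2L},\qquad k\ne j. \tag{4.4}$$

Put $b=\ell^L$, $N=b^m$ and $h=N^{-2}$. Let $\mathscr D$ be the set of the $N$ numbers $\sum_{i=1}^m\delta_ib^{-2i}$ with $\delta_i\in\{0,\dots,b-1\}$. For a large constant $\Lambda$, define

$$W(x)=\frac1{2N}\sum_{z\in\mathscr D}\{F_{N^2}(x-z)+F_{N^2}(x+z)\},\qquad w(x)=\frac1r\sum_{k\ne j}W(\Lambda a_kx).$$

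The frequencies of $W$ are integers $|\xi|<b^{2m}$, and its constant term is 1. If $b^{2i-1}$ divides $\xi$ but $b^{2i}$ does not, summation over $\delta_i$ makes the coefficient at $\xi$ vanish. Hence every nonzero frequency of $W$ has valuation in $\{0,\dots,L-1\}$ modulo $2L$. By (4.4), the valuations $v_\ell(\eta/\Lambda)$ of all nonzero frequencies $\eta$ of $w$ lie in a single block of $L$ consecutive residues.

The premise of (3.1) gives $|\eta_k-(a_k/a_j)\eta_j|\le C$ for $k\ne j$. The left-hand side is $\Lambda$ times a rational number with bounded denominator, so it is zero for large $\Lambda$. By (4.4), multiplication by $a_k/a_j$ moves the block of residues onto its complement. Therefore $\eta_k=\eta_j=0$, and $w$ is nonresonant.

We have $W\ge N/6$ within distance $h/2$ of $\pm\mathscr D$. The set $\mathscr D$ is $h$-separated and contains 0. For $k\ne j$, the density of $a_k\varepsilon_k$ is at least $cW(\Lambda y)$ on $|y|\le2/\Lambda$. If $|J|=2$, this gives $f^{(j)}(y)\ge cN$ for $|y|\le h/(4\Lambda)$. If $|J|=3$, then for the same $y$,

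$$f^{(j)}(y)\ge c\sum_{z\in\mathscr D}\int_{|\Lambda x-z|\le h/4}W(\Lambda x)W(\Lambda y-\Lambda x)\,dx\ge cN^3h=cN .$$

Also $g_0\ge cN$ on $|x|\le ch$. Hence $V_j(w)\ge chN^3=ch^{-1/2}$, and Lemma 3.2 applies. □

Define the minimax exponent of the filter $a$, and a reference value, by
$$\gamma(a)=\liminf_{n\to\infty}\frac{-\log R_n}{\log n},\qquad\gamma_*=\frac{2p}{4p+1}.$$

THEOREM 4.4. *Let $d=1$ and $p>0$.*

(i) *If $|J|\le3$ or some coefficient is isolated, then $R_n=n^{-\gamma_*+o(1)}$.*

(ii) *In every other case $\gamma(a)>\gamma_*$. If in addition the filter is not paired, there are $\gamma_*<\gamma_1\le\gamma_2<1/2$ such that*
$$cn^{-\gamma_2}\le R_n\le Cn^{-\gamma_1}.$$

(iii) *Fix $J$ with $|J|\ge4$. On the set of invertible filters with this support, $\gamma$ is continuous exactly at the filters having an isolated coefficient. It takes infinitely many values on every nonempty open subset.*

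PROOF. Lemmas 2.2 and 4.1 give $R_n\le C(\log n/n)^{\gamma_*}$ for every filter. At $d=1$ and $s=1/2$, the right-hand side of (3.2) is $cn^{-\gamma_*}$.

(i) If a coefficient is isolated, apply Lemma 4.3(i) and let $R\to\infty$, so that $s_R\to1/2$. If $|J|\le3$ and none is isolated, all coefficients are rational multiples of $a_0=1$. Then Lemma 4.3(ii) applies.

(ii) Take $s<1/2$ from Lemma 4.2, increased if necessary to $1/2-p$. Lemma 4.1 gives the upper bound, since $p/(2p+s)>\gamma_*$. Theorem 3.4(ii) gives the lower bound.

(iii) Let $a$ have an isolated coefficient. For each $R$, the height condition holds throughout a neighborhood of $a$. For large $R$, on that neighborhood
$$\gamma_*\le\gamma\le\frac12-\frac{s_R}{4p+2-2s_R},$$
and the right-hand side tends to $\gamma_*$. So $\gamma$ is continuous at $a$.

Such filters are dense, and $\gamma>\gamma_*$ at all others, so $\gamma$ is discontinuous at all others. Finally, every nonempty open set contains a sequence of rational filters converging to a filter with an isolated coefficient. Their exponents exceed $\gamma_*$ and converge to it. □

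The lower bounds remain valid when the filter is unknown. For $p\ge2$, so do the scalar upper bounds, up to logarithms, provided that the bandwidth is chosen for the relevant $s$.

THEOREM 4.5. *Let $d=1$, $p\ge2$ and $0\le s\le1/2$. There is an estimator, constructed from the data and $(p,s,B)$ alone, such that for every filter satisfying the spread condition of order $s$,*
$$\sup_{g\in\mathscr G}E\|\tilde f-f_g\|_\infty\le Cn^{-p/(2p+s)}(\log n)^C .$$

The proof is in the Appendix.

*Remarks on Theorems 3.4 and 4.4.*

REMARK 1. Since $\gamma_*>p/(2p+1)$, the rate in Yu's Example 2 can be improved by a power of $n$ for every scalar filter considered here. For $p>3/2$, the two theorems decide for each filter whether the improvement stops at $\gamma_*$, reaches $1/2$, or ends strictly between them.

REMARK 2. We do not claim that the threshold $3d/2$ in Theorem 3.4(i) is sharp. For $d>1$ we have characterized the root-$n$ case only.

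EXAMPLE. By the Schur–Cohn test, the filter in (1.1) is invertible for $0<b<2/3$. The moduli of its coefficients are $1,1,b,1/4$. It is paired exactly when $b=1/4$, and it has an isolated coefficient exactly when $b$ is irrational. For $p=2$ we have $\gamma_*=4/9$. This gives the three cases described in Section 1.

## APPENDIX

We use two results from additive combinatorics; see Tao and Vu (2006), Chapters 2 and 6.

LEMMA A1. (i) (Balog–Szemerédi–Gowers) *There is an absolute constant $D$ with the following property. Let $\kappa\ge2$, and let $\mathscr E$ be a finite set of integers with at least $|\mathscr E|^3/\kappa$ solutions of $x_1+x_2=x_3+x_4$. Then some $H\subset\mathscr E$ satisfies $|H|\ge\kappa^{-D}|\mathscr E|$ and $|H+H|\le\kappa^D|H|$.*

(ii) (Plünnecke–Ruzsa) *If $|H+H|\le\kappa|H|$, then the sumset of $m$ copies of $H$ and $m'$ copies of $-H$ has at most $\kappa^{m+m'}|H|$ elements.*

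PROOF OF LEMMA 4.2. Fix $j$, and put
$$N=h^{-1/2},\qquad\kappa=\max\big\{2,\ [NQ(Y^{(j)},h)]^{-1}\big\}.$$
Write $x\lesssim y$ for $x\le\kappa^Cy$. We shall prove $N\lesssim1$. For small $h$ this means $\kappa\ge N^{1/C}>2$, so that $Q(Y^{(j)},h)\le N^{-1-1/C}$, as required.

By (2.1), $Q(Y^{(j)},h)Q(a_j\varepsilon_j,h)\le CN^{-2}$. Hence $Q(a_k\varepsilon_k,h)\lesssim1/N$ for every $k$. Let $\mu_k$ be the law of $U_k=\lfloor a_k\varepsilon_k/h\rfloor$, and let $\nu$ be the law of $U=\sum_{k\ne j}U_k$. Then
$$\max\nu\le\max\mu_k\lesssim1/N\quad(k\ne j),\qquad\max\nu\gtrsim1/N .$$

Take Fourier transforms on the circle. Inversion gives $\int|\hat\nu|\gtrsim1/N$. Since $|J|\ge4$, the product $\hat\nu$ contains three factors $\hat\mu_{k_1},\hat\mu_{k_2},\hat\mu_{k_3}$. Hölder's inequality and Parseval's identity give
$$\int|\hat\nu|^{2/3}\le\prod_{i=1}^3\Big(\int|\hat\mu_{k_i}|^2\Big)^{1/3}\lesssim1/N .$$
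Another application of Hölder's inequality gives
$$\int|\hat\nu|\le\Big(\int|\hat\nu|^{2/3}\Big)^{9/10}\Big(\int|\hat\nu|^4\Big)^{1/10}.$$
It follows that $\|\nu*\nu\|_2^2=\int|\hat\nu|^4\gtrsim1/N$.

Let $\mathscr E=\{x:\nu(x)\ge\kappa^{-C_1}/N\}$, so that $|\mathscr E|\lesssim N$. Replacing $\nu$ by $\nu1_{\mathscr E}$ changes $\nu*\nu$ by at most $2(\kappa^{-C_1}/N)^{1/2}$ in $\ell^2$. For large $C_1$, therefore,
$$\|(\nu1_{\mathscr E})*(\nu1_{\mathscr E})\|_2^2\gtrsim1/N .$$
As $\max\nu\lesssim1/N$, the equation $x_1+x_2=x_3+x_4$ has $\gtrsim N^3$ solutions in $\mathscr E$. In particular $|\mathscr E|\gtrsim N$. Lemma A1(i) provides $H\subset\mathscr E$ with $|H|\gtrsim N$ and $|H+H|\lesssim|H|$. Thus $P(U\in H)\gtrsim1$.

Since $a_j$ is not isolated, $va_j=ua_k$ for some $k\ne j$ and nonzero integers $u,v$. Conditioning on the other summands of $U$, we find an integer $z$ with $\mu_k(H+z)\gtrsim1$. The variable $U'=\lfloor a_k\varepsilon_j/h\rfloor$ has law $\mu_k$ and is independent of $U$. Moreover,
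$$|vY/h-vU-uU'|\le C .$$

With probability $\gtrsim1$, then, $vY/h$ lies within distance $C$ of the set $\{vx+ux'+uz:x,x'\in H\}$. This set has $\lesssim N$ elements by Lemma A1(ii). Since $f\le B$, the same probability is $\lesssim Nh=1/N$. Hence $N\lesssim1$. □

PROOF OF THEOREM 4.5. We fit a long autoregression and drive it with resampled residuals. Weights cancel the first-order effect of the fitting error, in the spirit of Neyman orthogonality. Below, $n$ is large and $L$ denotes a quantity of the form $C(\log n)^C$.

Let $m=\lceil\log^2n\rceil$, $X_t=(Y_{t-1},\dots,Y_{t-m})^\top$, $\Phi=-(\Pi_1,\dots,\Pi_m)^\top$ and $\Gamma=EX_tX_t^\top$. Then
$$Y_t=\varepsilon_t+\Phi\cdot X_t+\zeta_t,\qquad E\zeta_t^2\le Ce^{-cm}.$$
The bound $f\le B$ keeps the innovation variance away from zero. By invertibility, the spectral density, and hence the eigenvalues of $\Gamma$, lie in $[c,C]$.

Let $\tilde\Gamma$ be the average of $X_tX_t^\top$ over $m<t\le n$. Let $\tilde\Phi$ be the least squares estimator, and put $\Delta=\tilde\Phi-\Phi$. If $\tilde\Gamma$ is singular, set $\tilde f=0$.

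Each average of products entering these estimators splits into $3m$ iid subsequences. Truncation and Hoeffding's inequality show that, with probability $1-O(n^{-1})$,

$$\|\tilde\Gamma-\Gamma\|+|\Delta|\le Ln^{-1/2},\qquad\max_{-q<t\le n}|\varepsilon_t|\le L,\qquad\max_{m<t\le n}|\zeta_t|\le n^{-1}. \tag{A.1}$$

For $t$ a multiple of $3m$, the pairs $(\varepsilon_t,X_t)$ are iid, and their two components are independent and centered. Divide these times into $m$ batches, each consisting of $m+1$ samples of size $N\asymp n/m^3$. For times $t_0,\dots,t_m$, one from each sample of a batch, set $\tilde v_j=0$ for $j>m$. For $j=m,\dots,0$, define

$$\tilde z_j=(\tilde v_{j+1},\dots,\tilde v_{j+m})^\top,\qquad\tilde v_j=Y_{t_j}-\tilde\Phi\cdot X_{t_j}+\tilde\Phi\cdot\tilde z_j ,$$

and put
$$\tilde W=1+\sum_{j=0}^mX_{t_j}^\top\tilde\Gamma^{-1}\tilde z_j .$$
The batch estimate is the average of $\tilde WK_h(y-\tilde v_0)$ over all such choices of times, with $h=n^{-1/(2p+s)}$. The estimator $\tilde f$ is formed from the batch medians as in Lemma 4.1.

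Define $v_j$ and $z_j$ by the ideal recursion $v_j=\varepsilon_{t_j}+\Phi\cdot z_j$, and define $W$ with $\Gamma$ and $z_j$ in place of $\tilde\Gamma$ and $\tilde z_j$. Put $a_k=0$ for $k\notin J$. The series $(1-\sum_{k\le m}\Phi_kz^k)^{-1}$ agrees with $\sum a_kz^k$ through degree $m$. Hence $v_0=\sum a_k\varepsilon_{t_k}$, which has density $f$, and

$$\tilde v_i-v_i=\sum_{j=i}^ma_{j-i}\{\Delta\cdot(\tilde z_j-X_{t_j})+\zeta_{t_j}\}.$$

On (A.1), this gives first $\max_i|\tilde v_i-v_i|+|\tilde W-W|\le Ln^{-1/2}$, and then
$$\tilde v_0-v_0=\Delta\cdot G+O(L/n),\qquad G=\sum_ja_j(z_j-X_{t_j}).$$
Since $p\ge2$, we have $h\ge n^{-1/4}$. Taylor's formula on (A.1) yields

$$\tilde WK_h(y-\tilde v_0)=H_1-h^{-1}\Delta\cdot H_2+O(Ln^{-1/2})H_3, \tag{A.2}$$

where
$$H_1=WK_h(y-v_0),\qquad H_2=\frac{WG}{h}K'\Big(\frac{y-v_0}h\Big),\qquad H_3=\frac1h1\{|y-v_0|\le2h\}.$$

Given $\varepsilon_{t_0},\dots,\varepsilon_{t_m}$, the conditional mean of $W$ is 1, and that of $WX_{t_j}$ is $z_j$. So $WG$ has conditional mean zero. Consequently,
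$$EH_1=K_h*f(y),\qquad EH_2=0,\qquad EH_3\le C .$$

By the tail bound, truncating $W$ and $G$ at $L$ changes the $H_i$ by $O(n^{-1})$ in $L^2$. The truncated functions are bounded by $LH_3$. Apply Lemma 2.3 to the pairs $(\varepsilon_{t_j},X_{t_j})$, noting that $v_0$ is independent of those with $j\notin J$. As in (4.1), the three batch averages have variance at most $L/(nh^s)=Lh^{2p}$.

With probability at least $3/4$, all three averages are therefore within $Lh^p$ of their means. These events do not involve $\tilde\Phi$ or $\tilde\Gamma$, and they are independent across batches. On such an event and (A.1), equation (A.2) shows that the batch estimate is within $Lh^p$ of $f(y)$. The median and grid argument of Lemma 4.1 completes the proof. □

## REFERENCES

BOURGAIN, J. and GAMBURD, A. (2008). Uniform expansion bounds for Cayley graphs of $SL_2(F_p)$. *Ann. of Math.* **167** 625–642.

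FREES, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89** 517–525.

GINÉ, E. and MASON, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35** 1105–1145.

INGHAM, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9** 29–32.

KHAS'MINSKII, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* **23** 794–798.

RUZSA, I. Z. (1993). Solving a linear equation in a set of integers I. *Acta Arith.* **65** 259–282.

SAAVEDRA, A. and CAO, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Process. Appl.* **80** 129–155.

SCHICK, A. and WEFELMEYER, W. (2004). Functional convergence and optimality of plug-in estimators for stationary densities of moving average processes. *Bernoulli* **10** 889–917.

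SCHICK, A. and WEFELMEYER, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35** 815–843.

SCHICK, A. and WEFELMEYER, W. (2009). Convergence rates of density estimators for sums of powers of observations. *Metrika* **69** 249–264.

STONE, C. J. (1983). Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives. In *Recent Advances in Statistics* (M. H. Rizvi, J. S. Rustagi and D. Siegmund, eds.) 393–406. Academic, New York.

TAO, T. and VU, V. H. (2006). *Additive Combinatorics.* Cambridge Univ. Press.

TRUQUET, L. (2016). Root-$n$ consistent estimation of the marginal density in some time series models. arXiv:1610.09272.

YU, B. (1993). Density estimation in the $L^\infty$ norm for dependent data with applications to the Gibbs sampler. *Ann. Statist.* **21** 711–735.
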